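# Jamming of Newton line search algorithms for bounded barrier functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Entropy and power barriers have an unbounded gradient at the boundary of the feasible domain, but their values remain bounded. We show that such barriers need not keep Newton's method with a standard line search away from a curved boundary. Within a class of kernels containing the logarithmic, entropy and power kernels, the method converges for every smooth convex problem with a bounded domain and a positive definite Hessian if and only if the kernel is unbounded. For strongly concave constraints, the kernel $-u^r$ guarantees convergence if and only if $r<1/2$, and the entropy does not. For the matrix entropy with a small weight $\mu$, failure is the typical behavior. Given a linear cost with simple spectrum and almost any starting point, exact and Wolfe line searches lead to a singular, nonoptimal matrix once $\mu$ is small enough. For $2\times2$ matrices, small $\mu$ and any starting point that does not commute with the cost, no choice of positive stepsizes brings the error below $c/\log(k+2)$ at any iteration $k\le e^{c/\mu}$, where $c>0$ depends on the cost and the starting point.

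**Keywords** Newton's method · line search · barrier function · maximum entropy · nonlinear constraints · convergence

## 1 Introduction

We study the minimization of convex criteria
$$F(x)=P(x)+\mu B(x),\qquad B(x)=\sum_{i=1}^m\psi(C_i(x)),\qquad \mu>0, \tag{1}$$
over $\mathcal C=\{x\mid C_i(x)>0,\ i=1,\dots,m\}$, where the $C_i$ are concave. The usual kernels are
$$\psi(u)=-\log u,\qquad \psi(u)=u\log u,\qquad \psi(u)=-u^r,\quad 0<r<1. \tag{2}$$
We also consider the matrix, or von Neumann, entropy:
$$F(X)=P(X)+\mu\operatorname{tr}(X\log X),\qquad X\succ0,\quad \operatorname{tr}X=1. \tag{3}$$
In all these cases the gradient blows up at the boundary and the minimizer $x^*$ is strictly feasible. It is therefore natural to treat the problem as unconstrained and to iterate
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-\nabla^2F(x_k)^{-1}\nabla F(x_k), \tag{4}$$
with a line search that preserves strict feasibility.

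Murray and Wright [10] designed line searches for the logarithmic barrier. Chouzenoux, Moussaoui and Idier [4] gave a Majorize-Minimize (MM) line search for the three kernels (2) under linear constraints. Their convergence theory requires a Lipschitz gradient around the initial level set. They note that this may fail for the entropy, whose level sets can reach the boundary, although their truncated Newton algorithm works well in practice. They leave open whether the assumption can be weakened, and they name nonlinear constraints as an extension.

Failures of line search methods are known in other settings. Mascarenhas [8] and Jarre and Toint [6] construct functions on which Newton iterates approach a nonstationary point. Further counterexamples concern exact line searches ([3]), infeasible interior point methods ([14]) and nonsmooth BFGS ([15]). The mechanism studied here is closer to Muramatsu's failure of affine scaling in semidefinite programming ([9]), to Powell's slow examples for Karmarkar's algorithm ([13]) and to the Maratos effect ([7]), in which straight steps fail to follow a boundary that bends. In our examples, however, the criterion is strongly convex, its minimizer is interior, and the direction is its exact Newton direction. Other second order approaches to entropy problems work in the dual ([1]) or use a self-concordant barrier ([5,11]).

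In this paper we first determine which kernels make (4) globally convergent under nonlinear constraints. For general smooth constraints, only the unbounded kernels of our class do. For strongly concave constraints, the threshold among the powers is $r=1/2$. We then show that failure on (3) requires no special construction. For small $\mu$, it occurs with linear and least squares costs from ordinary starting points. In the $2\times2$ linear case, no stepsize rule avoids an exponential slowdown.

The assumptions are given in §2 and the line searches in §3. Jamming for (1) is proved in §4, and §5 contains the matching convergence results. The matrix entropy is analyzed in §6, and §7 applies this analysis to three problems.

## 2 Preliminaries

We write $g=\nabla F$ and $H=\nabla^2F$. The letter $c$ denotes positive constants that may change from line to line.

**Definition 1** A *kernel* is a $C^3$ function $\psi$ on an interval $(0,u_0]$ such that $\psi'<0<\psi''$ and
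$$1\le -u\psi'''(u)/\psi''(u)\le2. \tag{5}$$
It is *bounded* if $\psi(0+)<\infty$. We set $w=-\psi'$ and $\Lambda=w^2/\psi''$.

The upper bound in (5) is the one used in [4, Lem. 1]. For the functions (2), with $u_0<1/e$, the ratio in (5) equals $2$, $1$ and $2-r$. The corresponding values of $\Lambda(u)$ are $1$, $u(1+\log u)^2$ and $ru^r/(1-r)$.

**Lemma 1** Every kernel has the following properties near $0$.

(a) $uw(u)\le2\Lambda(u)$ and $uw(u/2)\le6\Lambda(u)$.

(b) $w(u)\to\infty$ and $w(u)/\psi''(u)=O(u\log(1/u))$.

(c) If $\psi$ is bounded, then $\Lambda\le\bar\Lambda$ for a nondecreasing function $\bar\Lambda$ with $\int_0\bar\Lambda(u)\,du/u<\infty$. In particular, $\Lambda(u)\to0$.

*Proof* By (5), $u\psi''(u)$ is nonincreasing and $\chi(u)=u^2\psi''(u)$ is nondecreasing. Integrating $\psi''$ over $[u,2u]$ and over $[u/2,u]$ gives
$$w(u)\ge u\psi''(u)/2,\qquad w(u/2)\le w(u)+u\psi''(u)\le3w(u),$$
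hence (a). Part (b) follows from $\psi''(u)\ge c/u$ and $w(u)\le w(u_0)+u\psi''(u)\log(u_0/u)$.

For $v\ge u$ we have $\psi''(v)/\sqrt{\psi''(u)}\le\sqrt{u\chi(v)}\,v^{-3/2}$. Integrate over $[u,u_0]$, splitting the interval at $\sqrt u$. This gives
$$\sqrt{\Lambda(u)}\le2\sqrt{\chi(\sqrt u)}+O(u^{1/4}).$$
We can thus take $\bar\Lambda(u)=8\chi(\sqrt u)+c\sqrt u$. The integral in (c) is finite because $\chi(u)/u\le2w(u)$, and $w$ is integrable when $\psi$ is bounded. □

**Assumption 1** In (1), $\psi$ is a kernel, and $P,-C_1,\dots,-C_m$ are convex and $C^2$ on an open convex set $\mathcal O$. The domain $\mathcal C$ is nonempty and has compact closure in $\mathcal O$. On $\mathcal C$, we have $C_i\le u_0$ and $H\succ0$.

**Assumption 2** In (3), $\mathcal C$ is the set of real symmetric positive definite $N\times N$ matrices of trace one, with $N\ge2$. The function $P$ is convex and $C^2$ on a neighborhood of $\overline{\mathcal C}$.

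Under Assumption 2, directions and gradients are traceless matrices. We use the Frobenius norm $\|\cdot\|$ and the spectral norm $\|\cdot\|_2$. We put $\phi(X)=-\log\det X$, so that $\|\log X\|\le\phi(X)$.

**Lemma 2** Under either assumption, fix $z\in\mathcal C$. Then $g(x)^T(x-z)\to+\infty$ as $x$ approaches $\partial\mathcal C$. Under Assumption 1, this quantity is at least $c\,w(\min_iC_i(x))$ near $\partial\mathcal C$.

*Proof* Concavity gives $\nabla C_i(x)^T(z-x)\ge C_i(z)-C_i(x)$. A constraint with $C_i(x)\le C_i(z)/2$ therefore contributes at least $\mu w(C_i(x))C_i(z)/2$, and the other terms are bounded. For (3), use $\langle\log X,X-Z\rangle\ge\lambda_{\min}(Z)\phi(X)-\log N$. □

It follows that $F$ has a unique minimizer $x^*\in\mathcal C$, and that $\|g\|\to\infty$ at the boundary.

## 3 Line search strategies

### 3.1 Conditions on the stepsize

Let $d$ be a descent direction at $x$, let $f(\alpha)=F(x+\alpha d)$, and let $\alpha_+$ be the stepsize that reaches the boundary. All stepsizes are taken in $(0,\alpha_+)$, and the algorithm stops if it reaches $x^*$.

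Fix $\gamma,c_1\in(0,1)$. By Lemma 2, there is a unique $\bar\alpha\in(0,\alpha_+)$ with $f'(\bar\alpha)=(1-\gamma)f'(0)$. Consider the conditions
$$\alpha\ge\gamma\min\{1,\bar\alpha\}, \tag{6}$$
$$f(\alpha)\le f(0)+c_1\alpha f'(0)\quad\text{or}\quad f'(\alpha)\le0. \tag{7}$$
The first inequality in (7) is the Armijo condition.

**Definition 2** A stepsize series is *admissible* if it satisfies (6) and (7) with fixed $\gamma$ and $c_1$. For a given $\gamma$, a point $\bar x\in\partial\mathcal C$ is a *trap* if the following holds for every neighborhood $U$ of $\bar x$: all sequences (4) that satisfy (6) and start close enough to $\bar x$ stay in $U$ and converge to a boundary point.

### 3.2 Usual strategies

**Property 1** Along Newton directions, each of the following rules is admissible for suitable $\gamma$ and $c_1$:

1. exact line search;
2. the Armijo condition together with the Wolfe curvature condition
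$$f'(\alpha)\ge c_2f'(0),\qquad 0\le c_2<1; \tag{8}$$
3. Armijo backtracking with ratio $\beta\in(0,1)$, from a first trial of at least $\theta\min\{1,\alpha_+\}$ with fixed $\theta>0$;
4. minimization of a tangent majorant of the form used in [4],
$$f(0)+\alpha f'(0)+\tfrac12a\alpha^2+b\Big[\alpha_+\log\frac{\alpha_+}{\alpha_+-\alpha}-\alpha\Big],\qquad a,b\ge0,$$
provided its minimizer is feasible and its curvature at $0$ is at most $Kf''(0)$ for a fixed $K$.

*Proof* Condition (8) gives $\alpha\ge\bar\alpha$ when $\gamma\le1-c_2$. Exact search satisfies (8) with $c_2=0$. This settles the first two rules.

In backtracking, a rejected trial $\alpha/\beta$ is either infeasible or, by convexity, has slope greater than $c_1f'(0)$. It thus exceeds $\bar\alpha$ if $\gamma\le1-c_1$. It suffices to take also $\gamma\le\min\{\beta,\theta\}$.

For the last rule, $f''(0)=-f'(0)$, so the derivative of the majorant is at most $f'(0)[1-K\alpha/(1-\alpha/\alpha_+)]$. Its zero therefore satisfies
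$$\alpha\ge\frac1{K+1/\alpha_+}\ge\frac{\min\{1,\alpha_+\}}{K+1}.$$
This derivative is convex, which gives the Armijo condition with $c_1=1/2$. □

**Property 2** Under Assumption 1 or 2, let the direction depend continuously on $x$ and be a descent direction for $x\ne x^*$. On a compact subset of $\mathcal C\setminus\{x^*\}$, stepsizes satisfying (6) are bounded away from zero. For admissible stepsizes, either $x_k\to x^*$ or $\operatorname{dist}(x_k,\partial\mathcal C)\to0$.

*Proof* On such a compact set, $d$ is bounded and $f'(0)\le-c$. Moreover, $g$ is Lipschitz on a neighborhood of the set. Hence $\bar\alpha$ and $\alpha$ are bounded below. Under either alternative in (7), each step from this set decreases $F$ by a fixed amount, so the set contains finitely many iterates. If $x^*$ is a cluster point, then $F(x_k)\downarrow F(x^*)$ and $x_k\to x^*$. □

## 4 Jamming on a curved boundary

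### 4.1 Nearly tangent steps

Near a boundary point where a single constraint $C$ vanishes, write $F=R+\mu\psi(C)$. The function $R$ is convex and $C^2$ up to the boundary. Set
$$\sigma=C(x),\quad a=\nabla C(x),\quad Q=-\nabla^2C(x),\quad W=\mu w(\sigma),\quad\delta=a^Td.$$
The vector $a$ is nonzero near the boundary point, since $C$ is concave and takes positive values. The Newton equation reads
$$\mu\psi''(\sigma)\,\delta\,a+(WQ+\nabla^2R)\,d=Wa-\nabla R. \tag{9}$$
The quantity $\lambda^2=d^THd$ is at least $\mu\psi''(\sigma)\delta^2$, so
$$\lambda^2=W\delta-\nabla R^Td\le\lambda\sqrt{\mu\Lambda(\sigma)}+\|\nabla R\|\,\|d\|. \tag{10}$$

We will see that $\delta>0$: the Newton direction does point inward. However, it is so close to the tangent plane that the curvature of the boundary outweighs this gain.

**Lemma 3** Let $K\ge1$ and $\sigma,\ell>0$. Let $s$ be a $C^2$ function on $[0,2\ell]$ with
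$$s(0)=\sigma,\qquad|s'(0)|\le\frac{\gamma\sigma}{8K\ell},\qquad\frac{\sigma}{\ell^2}\le-s''\le\frac{K\sigma}{\ell^2}.$$
Then $s(2\ell)<0$. On $[0,\ell/(2K)]$, we have $s\ge\sigma/2$ and $|s'|\le\sigma/\ell$. On $[\gamma\ell/(2K),2\ell]$, we have $s\le(1-\vartheta)\sigma$, where $\vartheta=\gamma^2/(16K^2)$.

*Proof* For $0\le z\le2$, integration gives $|s'(z\ell)|\le(\gamma/(8K)+Kz)\sigma/\ell$ and
$$1-\frac{\gamma z}{8K}-\frac{Kz^2}2\le\frac{s(z\ell)}\sigma\le1+\frac{\gamma z}{8K}-\frac{z^2}2.$$
The first two claims follow. For $z\ge\gamma/(2K)$, the right side is at most $1-z^2/4$. □

We apply the lemma to $s(\tau)=C(x+\tau e)$, where $d=\tau_de$ with $\tau_d>0$. On $[0,\ell/(2K)]$, Lemma 1(a) bounds the slope of the barrier term:
$$|\mu\psi'(s)s'|\le6\mu\Lambda(\sigma)/\ell. \tag{11}$$
Suppose that $\tau_d\ge\ell$, and that the slope of $F$ varies on this interval by less than $\gamma$ times its initial magnitude. Then (6) forces $\tau\ge\gamma\ell/(2K)$, so the step satisfies
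$$\tau<2\ell,\qquad s(\tau)\le(1-\vartheta)\sigma. \tag{12}$$

### 4.2 Points of positive curvature

**Theorem 1** Under Assumption 1, let $C$ be the only constraint vanishing at $\bar x\in\partial\mathcal C$. Assume that $\nabla^2C(\bar x)\prec0$ and that $\nabla R(\bar x)$ is not a multiple of $\nabla C(\bar x)$. There is $\varepsilon_0>0$, depending only on $R$, $C$, $\bar x$ and $\gamma$, such that $\bar x$ is a trap whenever
$$\limsup_{u\to0}\ \mu\Lambda(u)/\sqrt u<\varepsilon_0.$$
This condition holds for the entropy and for the powers with $r>1/2$, whatever the value of $\mu$.

*Proof* Choose $\kappa>0$ and $K\ge1$ with $\kappa I\preceq Q\preceq K\kappa I$ near $\bar x$. Let $x\to\bar x$, so that $W\to\infty$ and $\Lambda(\sigma)\to0$. Since $\lambda^2\ge\kappa W\|d\|^2$, inequality (10) gives $d\to0$.

Projecting (9) on $a^\perp$ yields $W\|d\|\ge c$ near $\bar x$, with $c$ depending only on $R$, $C$ and $\bar x$. Taking the inner product of (9) with $a$ yields $\delta=(1+o(1))\,w(\sigma)/\psi''(\sigma)$.

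Take $\tau_d=\|d\|$ and $\ell=\sqrt{\sigma/\kappa}$, and put $\varepsilon=\mu\Lambda(\sigma)/\sqrt\sigma$. These estimates and Lemma 1(a) give
$$\frac{|s'(0)|\,\ell}\sigma=\frac{\delta}{\|d\|\sqrt{\kappa\sigma}}=O(\varepsilon),\qquad\frac\ell{\tau_d}=O(W\sqrt\sigma)=O(\varepsilon).$$
Thus Lemma 3 applies when $\varepsilon$ is small. The initial slope of $F$ along $e$ is $-\lambda^2/\|d\|\le-\kappa c$. By (11), it varies by $O(\varepsilon)+O(\ell)$ on $[0,\ell/(2K)]$. The implied constants depend only on $R$, $C$ and $\bar x$.

For $\varepsilon_0$ small enough, (12) therefore holds throughout a neighborhood of $\bar x$. While the iterates stay there, $\sigma_k\le(1-\vartheta)^k\sigma_0$, and their total displacement is $O(\sqrt{\sigma_0})$. By induction they never leave if $x_0$ is close enough to $\bar x$. They converge, and $\sigma_k\to0$. □

### 4.3 Flat points

A bounded kernel that is not covered by Theorem 1 still fails on a suitably flat boundary.

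**Lemma 4** For every bounded kernel, there is an even convex $C^\infty$ function $h$ near $0$, with $h(0)=0$ and $h(t)>0$ for $t>0$, such that
$$\frac12\le\frac{hh''}{h'^2}\le1\quad(t>0),\qquad\bar\Lambda(h(t))=o(L(t))\quad(t\downarrow0), \tag{13}$$
where $L=h/h'$. For $\psi=-u^r$, one can take $\bar\Lambda=\Lambda$ and $h(t)=t^p$ with any even $p>1/r$.

*Proof* The last assertion is immediate. In general, put $a_j=\bar\Lambda(\exp(-2^{j-1}))$ for $j\ge j_0$, with $j_0\ge1$ large. Lemma 1(c) and Cauchy condensation give $\sum2^ja_j<\infty$. Choose summable $b_j>0$ with $2^ja_j/b_j\to0$, and define
$$\varrho(u)=\sum_{j\ge j_0}b_ju^{2^{-j}},\qquad h(t)=\varrho^{-1}(|t|).$$
For $t>0$ and $u=h(t)$, we have $L=u\varrho'(u)$ and $hh''/h'^2=-u\varrho''/\varrho'\in[1/2,1]$. If $2^{j-1}\le\log(1/u)\le2^j$, then $L\ge2^{-j}b_j/e$ and $\bar\Lambda(u)\le a_j$. This proves (13).

To check smoothness at $0$, let $\partial=u\,d/du$, so that $d/dt=L^{-1}\partial$ and $0\le\partial^i\varrho\le L$ for $i\ge1$. By induction, $h^{(k)}$ is $uL^{-k}$ times a polynomial in the ratios $\partial^i\varrho/L$. Since $L\ge2^{-j}b_ju^{2^{-j}}$ for every $j$, all derivatives of $h$ tend to zero at $0$. □

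**Theorem 2** Let $\psi$ be a bounded kernel and let $h$ be given by Lemma 4. For $x=(t,y)\in\mathbb R^2$ and a small $r_0>0$, set
$$P=t+\tfrac12\|x\|^2,\qquad C_1=y-h(t),\qquad C_2=r_0^2-\|x\|^2.$$
Then Assumption 1 holds, with $H\succeq I$. For every $\mu>0$ and $\gamma$, there is a nonempty open set of starting points from which all admissible Newton sequences converge to boundary points.

*Proof* The first assertion is immediate. Use the notation of §4.1 with $C=C_1$, so that $\nabla R(0)=(1,0)$ and $\nabla^2R\succeq I$. Take $K=8$ in Lemma 3, define $\varepsilon$ by $6\sqrt\varepsilon=\vartheta$, and let
$$\mathcal U=\{x\mid0<t<\bar t,\ 0<\sigma<\varepsilon h(t)\}.$$
We show that $\mathcal U$ is invariant when $\bar t$ is small. The asymptotic estimates below are for $t\to0$, uniformly in $\sigma$. Unless stated otherwise, $h$ and $L$ are evaluated at $t$.

We first record some properties of $h$. Convexity gives $L\le t$, and (13) gives $0\le L'\le1/2$. Since $(\log h)'=1/L$, for $0\le\tau\le L/2$ we obtain
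$$h(t-\tau)\ge he^{-4\tau/(3L)},\qquad\frac h{4L^2}\le h''(t-\tau)\le\frac{2h}{L^2}. \tag{14}$$
Also $L\log(1/h)\to0$. Indeed, if $\hat t>t$ satisfies $h(\hat t)=\sqrt{h(t)}$, then $\hat t\to0$ and $\hat t-t\ge\frac12L\log(1/h)$.

Next we estimate the direction. Here $a=(-h',1)$ and $Q=\operatorname{diag}(h'',0)$. By (10) and $\lambda\ge\|d\|$, the vector $d$ is bounded. The second coordinate of (9) then gives $\delta=(1+o(1))w(\sigma)/\psi''(\sigma)\to0$. With $v=(1,h')$, write $d=-\tau_dv+\delta(0,1)$. Multiplying (9) by $v^T$ gives
$$(v^T\nabla^2R\,v+Wh'')\,\tau_d=1+o(1).$$
Hence $\tau_d>0$ and $1/\tau_d=O(1+Wh'')$. Along $e=d/\tau_d$, we have $s''(\tau)=-h''(t-\tau)$. By Lemma 1(b) and (13),
$$s'(0)=\delta/\tau_d=O\big(h\log(1/h)+\bar\Lambda(h)h/L^2\big)=o(h/L). \tag{15}$$

By (14) and (15), $s(4\sqrt\varepsilon L)\le-\varepsilon h+o(h)<0$. Every feasible step thus has $\tau<4\sqrt\varepsilon L$. Consequently $t-\tau>0$ and $h(t-\tau)\ge(1-\vartheta)h$. It remains to prove that $s(\tau)<(1-\vartheta)\varepsilon h$.

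If $\sigma\le\varepsilon h/2$, this follows from $s(\tau)\le\sigma+o(h)$. Otherwise, set $\ell=2L\sqrt{\sigma/h}$, which is comparable to $L$ and at most $L/4$. Lemma 3 applies, by (14) and (15). The bound (11) is $o(1)$, while the slope of $R$ along $e$ is $-1+o(1)$. Finally, $\ell/\tau_d=O(\ell+W\sigma/\ell)=o(1)$. So (12) holds, and $\mathcal U$ is invariant.

For small $\bar t$, the closure of $\mathcal U$ does not contain $x^*$. Property 2 then gives $\sigma_k\to0$. Since $t_k$ decreases, $x_k$ converges to a boundary point. □

## 5 Convergence results

### 5.1 Sufficient conditions

**Lemma 5** Let Assumption 1 hold with a bounded kernel, or let Assumption 2 hold. No sequence in $\mathcal C$ satisfies both
$$\operatorname{dist}(x_k,\partial\mathcal C)\to0\quad\text{and}\quad\frac{F(x_k)-F(x_{k+1})}{\|x_{k+1}-x_k\|}\to+\infty.$$

*Proof* The criterion extends continuously to $\overline{\mathcal C}$, so it is bounded. Such a sequence would have finite length and a limit $\bar x\in\partial\mathcal C$. By summation, $(F(x_k)-F(\bar x))/\|x_k-\bar x\|\to+\infty$.

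However, $F(x)\le F(\bar x)+O(\|x-\bar x\|)$. Indeed, the barrier terms whose constraint or eigenvalue vanishes at $\bar x$ do not exceed their values at $\bar x$, and the other terms are locally Lipschitz. □

**Theorem 3** Under Assumption 1, every admissible Newton sequence converges to $x^*$ in each of the following cases:

(a) $\psi$ is unbounded;

(b) $\psi(u)=-u^r$ with $r<1/2$, and $\nabla^2C_i\preceq-\kappa I$ on $\mathcal C$ for all $i$ and some $\kappa>0$.

*Proof* Case (a) is classical (see [12]): $F\to\infty$ at the boundary, and Property 2 applies.

In case (b), suppose that $\sigma=\min_iC_i(x_k)\to0$. Fix $z\in\mathcal C$ and put $v=x_k-z$. We have $v^THv=O(\psi''(\sigma))$, so Lemma 2 gives
$$\lambda^2=g^TH^{-1}g\ge\frac{(g^Tv)^2}{v^THv}\ge c\Lambda(\sigma).$$
Moreover, $\lambda^2\ge\mu\kappa w(\sigma)\|d\|^2$. Therefore
$$-\frac{g^Td}{\|d\|}=\frac{\lambda^2}{\|d\|}\ge c\sqrt{\Lambda(\sigma)w(\sigma)}\ge c\,\sigma^{r-1/2}\to\infty. \tag{16}$$

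Write $x,x'$ for consecutive iterates, $\tau=\|x'-x\|$ and $V=F(x)-F(x')$. By Lemma 5 and Property 2, it suffices to prove that $V/\tau\to\infty$. For Armijo steps, this follows from (16).

Consider the steps with $f'(\alpha)\le0$, and suppose that $V=O(\tau)$ along an infinite subsequence of them. Define $\Delta_F(x,x')=F(x)-F(x')-g(x')^T(x-x')$, and define $\Delta_\psi$ likewise. Put $\sigma_i=C_i(x)$ and $\sigma_i'=C_i(x')$. Strong concavity and the bounds on $\nabla^2P$ and $\nabla^2C_i$ give
$$V\ge\Delta_F(x,x')\asymp\sum_i\Big[(\sigma_i')^r\Delta_\psi(\sigma_i/\sigma_i',1)+(\sigma_i')^{r-1}\tau^2\Big], \tag{17}$$
where $\asymp$ means equality up to constant factors. Since $V\to0$, we have $\tau\to0$. The second term in (17) yields $\sigma_i'\ge c\tau^{1/(1-r)}$. The first then yields
$$\Delta_\psi(\sigma_i/\sigma_i',1)=O\big(\tau^{(1-2r)/(1-r)}\big)\to0.$$
Thus $\sigma_i/\sigma_i'\to1$ for every $i$. The comparison in (17) also holds with $x$ and $x'$ exchanged, so $\Delta_F(x',x)=O(\Delta_F(x,x'))$. It follows that $-g(x)^T(x'-x)=V+\Delta_F(x',x)=O(\tau)$, which contradicts (16). □

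### 5.2 Classification of the kernels

**Corollary 1** Fix any admissible stepsize rule.

1. A kernel makes Newton's method converge to $x^*$, from every starting point and for every problem satisfying Assumption 1, if and only if it is unbounded.
2. If the constraints are also required to be strongly concave, a kernel in (2) has this property if and only if it is the logarithm or a power with $r<1/2$.

*Proof* Sufficiency is Theorem 3. Necessity in the first statement is Theorem 2. For the second, apply Theorem 1 in $\mathbb R^2$ with a nonzero linear $P$ and the single constraint $u_0-\|x\|^2>0$. Here $R=P$ does not depend on $\mu$, so the case $r=1/2$ is covered by taking $\mu$ small. □

### 5.3 A modified direction

Convergence can be restored by changing the direction.

**Corollary 2** Let Assumption 1 or 2 hold, with $H\succeq\kappa I$ for some $\kappa>0$. The direction
$$d=-H^{-1}g-\min\{1,\|g\|\}\,g,$$
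with stepsizes satisfying (6) and the Armijo condition, gives $x_k\to x^*$.

*Proof* Near the boundary, $\|g\|\ge1$ and $-g^Td/\|d\|\ge\|g\|/(1+1/\kappa)\to\infty$. Apply Property 2, together with Lemma 5 if the barrier is bounded. □

Near $x^*$, this direction differs from Newton's by $O(\|g\|^2)$.

## 6 Jamming for the matrix entropy

Assumption 2 holds from now on. Several eigenvalues may vanish together, at different rates, so we follow the determinant in place of a single constraint.

### 6.1 Properties of the direction

We allow truncated Newton directions. A traceless symmetric matrix $D$ has *tolerance* $\eta$ if its residual $E=g+HD$ satisfies $\|E\|\le\eta$ and $\langle E,D\rangle=0$. The orthogonality holds for conjugate gradient iterations started at zero, with or without preconditioning. It implies $f'(0)=-f''(0)$.

Work in an eigenbasis of $X$, with eigenvalues $\lambda_1\le\dots\le\lambda_N$. Let $L_{ij}=(\lambda_i-\lambda_j)/(\log\lambda_i-\log\lambda_j)$, with $L_{ij}=\lambda_i$ when $\lambda_i=\lambda_j$. The derivative $T_X$ of the matrix logarithm satisfies the standard formulas ([2])
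$$(T_XD)_{ij}=\frac{D_{ij}}{L_{ij}},\qquad\langle D,T_XD\rangle=\int_0^\infty\operatorname{tr}\big[((X+tI)^{-1}D)^2\big]\,dt,\qquad T_X^{-1}Z=\int_0^1X^{1-s}ZX^s\,ds. \tag{18}$$
Since $L_{ij}\le1$, we have $H\succeq\mu I$.

Put $G=\nabla P(X)+\nabla^2P(X)D-E$. The Newton equation is $G+\mu(\log X+T_XD)=\pi I$ for a scalar $\pi$. Equivalently,
$$\mu D_{ij}=-L_{ij}G_{ij}\quad(i\ne j),\qquad\mu D_{ii}=\lambda_i(\pi-G_{ii}-\mu\log\lambda_i), \tag{19}$$
where $\pi=\sum_i\lambda_i(G_{ii}+\mu\log\lambda_i)$ because $\operatorname{tr}D=0$.

Since $\lambda_i\log^2\lambda_i\le1$, the Cauchy–Schwarz inequality gives $\langle\log X,D\rangle^2\le N\langle D,T_XD\rangle$. If $H\succeq\kappa I$, the identity $\langle D,HD\rangle=-\langle g,D\rangle$ then yields
$$\|D\|\le\|\nabla P\|/\kappa+\sqrt{\mu N/\kappa}. \tag{20}$$

Let $\Omega=X^{-1/2}DX^{-1/2}$. When $G$ and $\mu$ are bounded, (19) gives
$$\mu\,(1+\|D\|+|\operatorname{tr}\Omega|)=O(\phi(X)). \tag{21}$$
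For $i<j$, it also gives
$$\mu|\Omega_{ij}|=|G_{ij}|\,\frac{\sinh z}z,\qquad z=\tfrac12\log(\lambda_j/\lambda_i). \tag{22}$$
Set $\nu=1/(2N^2)$. The inequality responsible for jamming is
$$1+\|D\|+|\operatorname{tr}\Omega|\le(\det X)^\nu\,\|\Omega\|_2. \tag{23}$$
It implies that $D$ is nearly tangent to a level surface of the determinant.

**Lemma 6** Consider a sequence of points, weights and directions with $X\to\bar X$, where $\bar X$ is singular, with $\mu$ bounded and with $G\to\bar G$. If $\ker\bar X$ contains no eigenvector of $\bar G$, then (23) holds for all but finitely many terms.

*Proof* Suppose that (23) fails along a subsequence, and let $k=\dim\ker\bar X\le N-1$. After a further extraction, the eigenbases converge, and a fixed index $p\le k$ maximizes $\lambda_{p+1}/\lambda_p$ among $1,\dots,k$.

The first $p$ limiting eigenvectors span a subspace of $\ker\bar X$. This subspace is not invariant under $\bar G$, since it would otherwise contain an eigenvector. Hence $\bar G_{ij}\ne0$ for some $i\le p<j$. As $\lambda_{k+1}$ is bounded below and $\lambda_1^N\le\det X$,
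$$\tfrac12\log\frac{\lambda_j}{\lambda_i}\ge\frac1{2k}\log\frac{\lambda_{k+1}}{\lambda_1}\ge\frac\phi{2kN}-O(1).$$
By (21) and (22),
$$\frac{1+\|D\|+|\operatorname{tr}\Omega|}{\|\Omega\|_2}=O\big(\phi^2e^{-\phi/(2kN)}\big)=o(e^{-\nu\phi}),$$
a contradiction. □

### 6.2 Properties of the stepsize series

If $\alpha\|\Omega\|_2\le1/2$, then $X+\alpha D\succeq X/2$. The first integral in (18) is nonincreasing in $X$ for the semidefinite order, and homogeneous of degree $-1$. Using $H\succeq\mu I$ to bound the term in $P$, we get
$$f''(\alpha)\le Kf''(0)\qquad\text{for }0\le\alpha\le1/(2\|\Omega\|_2), \tag{24}$$
with $K=2+\sup\|\nabla^2P\|/\mu$. If $P$ is linear or quadratic, we can take $K=2$ for all $\mu$.

**Lemma 7** Let $X_0\in\mathcal C$, $0<b\le1$ and $\varepsilon=(\det X_0)^\nu$. Assume that (23) holds at all $X\in\mathcal C$ with $\|X-X_0\|\le b$ and $\phi(X)\ge\phi(X_0)-1$.

(a) For arbitrary positive feasible stepsizes, $\|X_k-X_0\|\le b$ for all $k\le b/(4N\varepsilon)$.

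(b) There is $c_*=c_*(N,\gamma,K)>0$ with the following property. If $\varepsilon\le c_*b$ and the stepsizes satisfy (6), the iterates stay within $\varepsilon/c_*$ of $X_0$ and converge to a singular matrix.

*Proof* We may assume $\varepsilon\le1/4$, since otherwise (a) concerns only $k=0$. At a point of the stated region, put $\varepsilon_X=(\det X)^\nu\le2\varepsilon$, and let $\omega_i$ be the eigenvalues of $\Omega$. Since $|\operatorname{tr}\Omega|\le\|\Omega\|_2/2$, the smallest one is at most $-\|\Omega\|_2/(2N)$. Thus $\alpha_+\|\Omega\|_2\le2N$. By (23), every feasible step satisfies
$$\|\alpha D\|\le2N\varepsilon_X,\qquad\phi(X+\alpha D)-\phi(X)\ge-2N\varepsilon_X+\sum_i\big[\alpha\omega_i-\log(1+\alpha\omega_i)\big]. \tag{25}$$
Each term of the sum is nonnegative. So a step moves $X$ by at most $4N\varepsilon$ and lowers $\phi$ by at most $4N\varepsilon$. Part (a) follows by induction.

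For (b), assume $\varepsilon_X\le\min\{\gamma/K,\gamma^2/(96N)\}$. By (24), $f'(\alpha)\le(1-K\alpha)f'(0)$ for $\alpha\le1/(2\|\Omega\|_2)$, and this last number is at most $\varepsilon_X/2$. Hence $\bar\alpha\ge1/(2\|\Omega\|_2)$, and (6) gives $\alpha\|\Omega\|_2\ge\gamma/2$.

One term of the sum in (25) is then at least $\gamma^2/12$, so $\phi$ increases by at least $\gamma^2/16$. While the iterates stay in the region, their total displacement is therefore at most $2N\varepsilon/(1-e^{-\nu\gamma^2/16})$. For small $c_*$, they never leave it. They converge, and $\det X_k\to0$. □

### 6.3 Location of the traps

Let $\bar X\in\partial\mathcal C$. On the face $\{X\in\overline{\mathcal C}\mid\ker X\supseteq\ker\bar X\}$, the criterion is $C^2$ and strongly convex near $\bar X$. Denote by $\bar D$ its Newton direction at $\bar X$ within this face, with $\bar D=0$ when $\bar X$ has rank one.

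**Theorem 4** Fix $\mu>0$ and $\gamma$. If $\ker\bar X$ contains no eigenvector of $\nabla P(\bar X)+\nabla^2P(\bar X)\bar D$, then $\bar X$ is a trap. This remains true for truncated Newton directions of sufficiently small fixed tolerance.

*Proof* Let $X\to\bar X$ and $\eta\to0$. By (20), $D$ and $G$ are bounded. If $\lambda_i\to0$, then $L_{ij}\to0$ and $\lambda_i\log\lambda_i\to0$. By (19), every cluster point of $D$ therefore vanishes on $\ker\bar X$. The remaining equations in (19) tend to the Newton equation on the face, so $D\to\bar D$.

Lemma 6 now shows that (23) holds on a neighborhood of $\bar X$ for all small $\eta$. Lemma 7(b) concludes the proof. □

In particular, a rank one matrix $vv^T$ is a trap whenever no eigenvector of $\nabla P(vv^T)$ is orthogonal to $v$.

## 7 Applications

We now show that ordinary starting points lead to the boundary. Throughout this section, the directions are exact Newton directions.

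### 7.1 Free energy minimization

Let $P(X)=\operatorname{tr}(AX)$, where $A$ is symmetric and, without loss of generality, traceless. The minimizer is the Gibbs state $X^*=e^{-A/\mu}/\operatorname{tr}e^{-A/\mu}$.

**Theorem 5** Assume that $A$ has simple spectrum, and fix $c_2\in[0,1)$. For almost every $X_0\in\mathcal C$, there is $\mu_0>0$ such that, for $\mu\le\mu_0$, every Newton sequence from $X_0$ satisfying (8) converges to a singular matrix. As $\mu\to0$, these limits tend to a matrix $\bar X$ that does not minimize $P$ on $\overline{\mathcal C}$.

*Proof* By (18) and (19), as $\mu\to0$,
$$\mu D_0\to\Delta=\operatorname{tr}(AX_0)X_0-\int_0^1X_0^{1-s}AX_0^s\,ds.$$
We have $\langle A,\Delta\rangle=-\langle\Delta,T_{X_0}\Delta\rangle<0$. Let $\bar X$ be the point where the ray from $X_0$ along $\Delta$ meets the boundary. Condition (8) gives
$$\mu\langle\log X_1,\mu D_0\rangle\ge(1-c_2)|\langle A,\Delta\rangle|+o(1).$$
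Hence $\phi(X_1)\ge c/\mu$, and $X_1\to\bar X$ uniformly over the allowed stepsizes.

Take $A$ diagonal. If its eigenvector $e_i$ lies in $\ker\bar X$, then $e_i$ is an eigenvector of $X_0^{-1}\Delta$. For any $j\ne i$, the function
$$X\mapsto\int_0^1(X^{-s}AX^s)_{ji}\,ds$$
then vanishes at $X_0$. This function is real analytic on $\mathcal C$. At a matrix whose only nonzero off-diagonal entries are $X_{ij}=X_{ji}$, it equals
$$(A_{ii}-A_{jj})\int_0^1(X^{-s})_{ji}(X^s)_{ii}\,ds.$$
This is nonzero, because $(X^s)_{ii}>0$ and $(X^{-s})_{ji}$ has the sign of $-X_{ij}$. The zero set of the function therefore has measure zero.

So, for almost every $X_0$, $\ker\bar X$ contains no eigenvector of $A$. Since $G=A$, Lemma 6 gives (23) on a neighborhood of $\bar X$ that is independent of $\mu\le1$. Apply Lemma 7(b) from $X_1$, with $K=2$. Finally, the kernel of the unique minimizer of $P$ does contain eigenvectors of $A$, so this minimizer is not $\bar X$. □

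### 7.2 Arbitrary stepsizes for $2\times2$ matrices

For $N=2$, we can treat every noncommuting starting point and every stepsize series, even one chosen with knowledge of the solution.

**Theorem 6** Let $N=2$ and $P(X)=\operatorname{tr}(AX)$, and assume that $AX_0\ne X_0A$.

(a) There is $c=c(A,X_0)>0$ such that, for $\mu\le c$ and any positive feasible stepsizes,
$$\|X_k-X^*\|\ge\frac c{\log(k+2)}\qquad\text{for all }k\le e^{c/\mu}.$$

(b) For each $\gamma$ and all sufficiently small $\mu$, every Newton sequence from $X_0$ satisfying (6) converges to a singular matrix.

*Proof* After a rotation and a rescaling of $\mu$, we may write
$$A=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad X=\frac12\begin{pmatrix}1+t&y\\y&1-t\end{pmatrix},\qquad x=(t,y),\qquad\rho=\|x\|<1.$$
Then $P=-t$, $y^*=0$ and $y_0\ne0$. Define
$$\sigma=1-\rho^2,\qquad q=\frac{\operatorname{artanh}\rho}\rho=\sum_{j\ge0}\frac{\rho^{2j}}{2j+1},\qquad\zeta=\frac{1-\sigma q}{\rho^2}=\sum_{j\ge1}\frac{2\rho^{2j-2}}{4j^2-1}.$$
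The function $q$ is convex in $x$, with $q\ge1$, and $2/3\le\zeta\le1$. Writing $\rho=\tanh z$ shows that $\sigma q^2=(z/\sinh z)^2\le1$ and $q\le1+z\le1+\phi/2$.

The entropy has gradient $qx$, and $\nabla q=\zeta x/\sigma$. Its inverse Hessian is therefore $(I-\zeta xx^T)/q$. With $a=\alpha/(\mu q)$ and $\xi=\zeta t+\mu\sigma q^2$, one Newton step reads
$$t'=t+a(1-\xi t),\qquad y'=(1-a\xi)\,y.$$
Let $\beta=\nabla q^T(x'-x)/q=a\zeta(t-\mu q\rho^2)$. Then
$$a\xi=\beta+\alpha,\qquad q'\ge q(1+\beta),\qquad q\beta<\tfrac12. \tag{26}$$
The second relation follows from convexity. The third follows from feasibility, which requires $2x^T(x'-x)<\sigma$.

Set $c_0=\frac12\min\{1-t_0^2,3/4\}$. Let $M$ satisfy $M_0\le M\le c_0/(16\mu)$, where $M_0>\max\{2,q_0\}$ is a large constant depending on $x_0$. Let $k_1\le\infty$ be the first index at which $q\ge M$. Before $k_1$, the coordinate $t$ increases, since $1-\xi t\ge\sigma q(1-\mu q)>0$. We bound the decrease of $|y|$ up to $k_1$ in two stages.

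For steps starting at $t\le1/2$, we have $1-\xi t\ge1-t^2-\mu\ge c_0$. Over these steps, $\sum a\le2/c_0$, and so $\sum\alpha\le1/8$. By (26), $a\xi\le3/4$. As $\xi\le2$, this gives $1-a\xi\ge e^{-4a}$. These steps multiply $|y|$ by at least $e^{-8/c_0}$ in total.

For steps starting at $t>1/2$, we have $\beta\ge a/4$. Hence
$$\alpha\le4\mu q\beta\le4\mu\min\{q'-q,\tfrac12\},$$
and $\sum\alpha\le4\mu M\le1/4$ over these steps. Moreover, (26) gives
$$1-a\xi\ge(1-\beta)(1-2\alpha),\qquad(1-\beta)(q'-\tfrac12)\ge q-\tfrac12.$$
We telescope the second inequality, and use $1-\beta\ge1/2$ for the step that reaches $k_1$. These steps multiply $|y|$ by at least $1/(8M)$ in total. Thus, with $c_3=|y_0|e^{-8/c_0}/8$,
$$|y_k|\ge c_3/M\qquad\text{for all }k\le k_1. \tag{27}$$

Suppose that $k_1$ is finite, so that $\phi(X_{k_1})\ge M$. Put $b=c_3/(4M)$. At any $X$ with $\|X-X_{k_1}\|\le b$ and $\phi\ge M-1$, we have $|y|\ge c_3/(2M)\ge c/\phi$. In an eigenbasis of $X$, the off-diagonal entry of $G=A$ has modulus $|y|/\rho$. By (22),
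$$\mu\|\Omega\|_2\ge\frac{|y|}{q\sqrt\sigma}\ge c\,\phi^{-2}e^{\phi/2}.$$
Together with (21), this proves (23) on the region, with $\nu=1/8$, when $M_0$ is large.

Apply Lemma 7(a) from $X_{k_1}$, where $\varepsilon\le e^{-M/8}$. For large $M_0$, the iterates stay within $b$ of $X_{k_1}$ for at least $e^{M/16}$ further iterations. Whether or not $k_1$ is finite, we conclude that $|y_k|\ge c_3/(2M)$ for all $k\le e^{M/16}$. The choice $M=M_0+16\log(k+1)$ is allowed when $\mu\le c$ and $k\le e^{c/\mu}$ with $c$ small. This proves (a).

For (b), fix $M\ge M_0$ with $e^{-M/8}\le c_*b$, and let $\mu\le c_0/(16M)$. If $k_1$ were infinite, the stepsizes would be summable. By (27), the iterates would also remain in a compact subset of $\mathcal C\setminus\{X^*\}$, which contradicts Property 2. So $k_1$ is finite, and Lemma 7(b) applies. □

### 7.3 Maximum entropy reconstruction

The last example is the matrix counterpart of the reconstruction problem in [4, §7.2]. With an injective measurement operator, a least squares term can be written, up to a constant, as
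$$P(X)=\tfrac12\langle X-Y,S(X-Y)\rangle.$$
Here $Y$ is the least squares estimate among symmetric matrices of trace one, and $S$ is a positive definite operator on traceless symmetric matrices. We start from the uniform object $X_0=I/N$.

**Theorem 7** Assume that the smallest eigenvalue $y_1$ of $Y$ is simple and negative, with unit eigenvector $v$. Assume also that $v$ is not an eigenvector of $S^{-1}(vv^T-I/N)$. Put $\tau=1/(1-Ny_1)$ and fix $0\le c_2<1-\tau$. For all sufficiently small $\mu$, every Newton sequence from $I/N$ satisfying (8) converges to a singular matrix.

Exact line search is included, since it corresponds to $c_2=0$. For a given $Y$, the second assumption excludes only a proper linear subspace of the operators $S^{-1}$, so it holds for almost every $S$.

*Proof* As $\mu\to0$, we have $D_0\to\Delta=Y-X_0$. The limiting ray meets the boundary at $\bar X=X_0+\tau\Delta$, whose kernel is spanned by $v$. Feasible stepsizes are at most $\tau+o(1)$, so (8) gives
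$$\mu\langle\log X_1,D_0\rangle\ge(1-\tau-c_2)\langle\Delta,S\Delta\rangle+o(1).$$
Hence $\mu\phi(X_1)\ge2\theta$ for some $\theta>0$, and $X_1\to\bar X$. By Lemma 7(b) with $K=2$, it suffices to prove (23) for small $\mu$ at all $X$ near $\bar X$ with $\mu\phi(X)\ge\theta$.

Suppose that (23) fails along such a sequence, with $\mu\to0$ and $X\to\bar X$. By (20), we may assume that $D\to\hat D$ and that the eigenbases converge. Then $G\to\bar G=S(\bar X+\hat D-Y)$. By Lemma 6, $v$ is an eigenvector of $\bar G$, so $G_{1j}\to0$ for $j\ge2$.

Since $\log(1/\lambda_1)\ge\phi/N$, we have $L_{1j}=O(\mu)$ for $j\ge2$ and $\lambda_1/\mu\to0$. Equations (19) give $\hat Dv=0$. For $i,j\ge2$, the same equations show that $\bar G$ is a multiple of the identity on $v^\perp$. Being traceless, $\bar G$ equals $t(vv^T-I/N)$ for some $t$. Thus
$$\bar X+\hat D=Y+tS^{-1}(vv^T-I/N).$$
Applying both sides to $v$ gives $tS^{-1}(vv^T-I/N)v=-y_1v\ne0$, which contradicts the assumption on $v$. □

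## 8 Conclusion

Under nonlinear constraints, an infinite slope at the boundary does not guarantee the convergence of Newton's method with a standard line search. For the kernels of Definition 1, a guarantee for all smooth convex constraints requires an infinite value. The Lipschitz assumption of [4] therefore cannot simply be dropped when that theory is extended to curved domains. For the matrix entropy with a small weight, failure occurs on basic problems from ordinary starting points. Theorem 6 shows that a better stepsize cannot remove the difficulty, whereas Corollary 2 restores convergence by modifying the direction.

Two cases are not covered. Our counterexamples rely on curvature, so they do not decide the question raised in [4] for linear constraints. Also, Theorem 5 uses the curvature condition (8). For $N\ge3$, we prove that backtracking fails near the traps of Theorem 4, but not that it fails from almost every starting point.
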